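# Sharp Finite-Width Rates for the Mean Field Theory of Learning Rules in Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

For most learning rules, little has been proved about how wide a deep network must be before its infinite-width description applies. Bordelon and Pehlevan derived a continuous-time dynamical mean field theory (DMFT) for gradient descent (GD), feedback alignment (FA), direct feedback alignment (DFA), an error-modulated Hebbian rule (Hebb) and gated linear networks (GLN). They argued formally that its error at width $N$ is $O(N^{-1/2})$ for a fixed dataset and horizon. For smooth bounded activations and any depth, we prove this rate with no logarithmic loss and with a constant independent of the number of samples and the input dimension. The bias over initializations is $O(N^{-1+\varepsilon})$. For FA, DFA, Hebb and GLN these bounds hold on every finite horizon and at every feature learning strength. For GD and FA with correlated feedback they hold for as long as the DMFT has a solution with sub-Gaussian backward fields. If the limiting error dynamics are exponentially stable, the rate also holds uniformly over all time, with a data-dependent constant. We verify these conditions for all five rules when the initial kernel is positive definite and the feature learning strength is below a width-independent threshold.

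## 1 Introduction

Infinite-width limits describe a trained network by a small family of deterministic kernels. In the feature learning regime these kernels evolve, and their evolution records which learning rule is in use. Bordelon & Pehlevan (2023a), cited below as BP, used this to compare backpropagation with biologically motivated alternatives, including FA (Lillicrap et al., 2016) and DFA (Nøkland, 2016). Their main result is a DMFT for these rules, together with the claim that a width-$N$ network follows it to within $O(N^{-1/2})$.

That result rests on a formal saddle point expansion. It does not show that the equations have a solution, or how the error depends on the dataset and the training time. The main obstacle to a proof is that the backward pass multiplies unbounded fields by $\dot\phi(h)$. The dynamics are therefore not Lipschitz uniformly in $N$. Clipping the fields at their expected maximum $\sqrt{\log N}$ loses a factor $e^{C\sqrt{\log N}}$, and the fields must first be shown to have light tails.

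Our contributions are as follows.

1. Wherever the DMFT has a regular solution, that solution is unique, and predictions and kernels converge to it at the optimal rate $N^{-1/2}$, with bias $N^{-1+\varepsilon}$. The constants do not depend on the sample size or input dimension (Theorem 1).
2. For FA, DFA, Hebb and GLN, a regular solution exists on every finite horizon. For the remaining rules it exists on a short horizon independent of the data, and for weakly correlated FA on any prescribed horizon (Theorem 2).
3. Under a stability condition on the limit alone, the same rates hold on all of $[0,\infty)$. This gives all-time results for each of the five rules (Theorem 3).

### 1.1 Related Works

Bordelon & Pehlevan (2022) derived the DMFT for GD, and Bordelon & Pehlevan (2023b) computed its finite-width corrections perturbatively. Yang (2020) and Yang & Hu (2021) proved the infinite-width limit for a fixed number of discrete steps, without a rate. We use their theorem. Also at a fixed number of steps, Altrock & Dereich (2026) coupled finite networks to the limit uniformly over compact input sets, and Wen et al. (2026) proved $N^{-1/2}$ fluctuations for polynomial networks. These fixed-step results do not control the continuous-time limit.

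In continuous time, Chizat et al. (2024) treated deep linear networks, and Celentano et al. (2021) proved a DMFT for Lipschitz flows driven by a random data matrix. For one hidden layer, Mei et al. (2019) obtained dimension-free bounds and Glasgow & Bruna (2026) obtained bounds uniform in time. Chaintron et al. (2026) gave rates for residual networks after boundedly many steps, uniform in the sample size and dependent on the data spectrum.

Several ideas below are borrowed. The operator form of the limit is that of Altrock & Dereich (2026) and Chaintron et al. (2026). The interpolation between one system and two halves is due to Guerra & Toninelli (2002). Leave-one-out proofs of delocalization are standard (Bao et al., 2023; Han, 2024). Balancing a truncation against a tail bound goes back to Yudovich (1963), and Chaintron et al. (2026) prove a related log-Lipschitz estimate.

## 2 Learning Rules and Their Effective Kernel

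On $\mathbb R^N$ write $\langle u,v\rangle=u\cdot v/N$, with norm $\|\cdot\|$. On the input space $\mathbb R^D$ use the Euclidean inner product. Products of vectors are entrywise, and $(a\otimes b)v=\langle b,v\rangle a$.

The network has $L$ hidden layers and inputs $\phi^0_\mu=x_\mu/\sqrt D$, $\mu\le P$. Initial weights and the auxiliary feedback weights are independent standard Gaussians. Put $J^\ell=W^\ell(0)/\sqrt N$ and $\tilde J^\ell=\tilde W^\ell/\sqrt N$ for $1\le\ell<L$, and $u_\mu=W^0(0)\phi^0_\mu$. With $\Theta$ denoting the rescaled weight increments, the forward and backward passes are

$$
\begin{aligned}
&h^1_\mu=u_\mu+\Theta^0\phi^0_\mu,\qquad h^{\ell+1}_\mu=(J^\ell+\Theta^\ell)\phi^\ell_\mu,\qquad \phi^\ell_\mu=\phi(h^\ell_\mu),\qquad f_\mu=\gamma_0^{-1}\langle w,\phi^L_\mu\rangle,\\
&z^L_\mu=w=w_0+\Theta^L,\qquad z^\ell_\mu=(J^\ell+\Theta^\ell)^\top g^{\ell+1}_\mu,\qquad g^\ell_\mu=\dot\phi(h^\ell_\mu)z^\ell_\mu .
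\end{aligned}\tag{1}
$$

A GLN uses $\phi^\ell_\mu=\dot\phi(m^\ell_\mu)h^\ell_\mu$ and $g^\ell_\mu=\dot\phi(m^\ell_\mu)z^\ell_\mu$, where the $m^\ell$ are frozen independent copies of $u$.

The loss is $\mathcal L=\sum_\mu\omega_\mu l_\mu(f_\mu)$, with $\omega_\mu\ge0$ and $\sum_\mu\omega_\mu=1$. Test points have weight zero. BP sum the loss instead of averaging it, which rescales time by $P$. With $\Delta_\mu=-l_\mu'(f_\mu)$ and $\Theta(0)=0$, training is

$$
\dot\Theta^\ell=\gamma_0\sum_\nu\omega_\nu\Delta_\nu\,\tilde g^{\ell+1}_\nu\otimes\phi^\ell_\nu\quad(\ell<L),\qquad \dot\Theta^L=\gamma_0\sum_\nu\omega_\nu\Delta_\nu\phi^L_\nu .\tag{2}
$$

| Rule | Pseudo-gradient $\tilde g^\ell_\mu$ |
|---|---|
| GD, GLN | $g^\ell_\mu$ |
| $\rho$-FA | $\dot\phi(h^\ell_\mu)\tilde z^\ell_\mu$, with $\tilde z^\ell_\mu=(\rho J^\ell+\sqrt{1-\rho^2}\tilde J^\ell)^\top\tilde g^{\ell+1}_\mu$ and $\tilde z^L=\rho w_0+\sqrt{1-\rho^2}\tilde w$ |
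| DFA | $\dot\phi(h^\ell_\mu)\tilde z^\ell$, with $\tilde z^\ell$ a frozen standard Gaussian vector |
| Hebb | $\Delta_\mu\phi^\ell_\mu$ |

"FA" alone means $\rho=0$. In a product $\dot\phi(\cdot)\,b$ we call $b$ a *gated variable*. The gated variables are thus $z$, $\tilde z$ and, for GLN, $h$.

The kernels are $\Phi^\ell_{\mu\nu}(t,s)=\langle\phi^\ell_\mu(t),\phi^\ell_\nu(s)\rangle$, and likewise $G^\ell=\langle g^\ell,g^\ell\rangle$ and $\tilde G^\ell=\langle g^\ell,\tilde g^\ell\rangle$. With $\tilde G^{L+1}=1$, the chain rule gives the effective neural tangent kernel $K$:

$$
\dot f_\mu=\sum_\nu\omega_\nu K_{\mu\nu}(t,t)\Delta_\nu,\qquad K_{\mu\nu}=\sum_{\ell=0}^L\tilde G^{\ell+1}_{\mu\nu}\Phi^\ell_{\mu\nu}.\tag{3}
$$

**Assumptions.**

- $|x_\mu|^2\le D$.
- $\phi\in C^4$ is bounded together with its four derivatives, as for tanh and erf. For GLN only the derivatives need be bounded, and we assume $P\le e^N$.
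- $l_\mu\ge0$ is $C^4$. The values $l_\mu(0)$, $l'_\mu(0)$ and the derivatives of orders two to four are bounded uniformly in $\mu$.

Let $\mathcal E_N$ be the event that all $J^\ell,\tilde J^\ell$ have operator norm at most 3 and that $w_0$, $\tilde w$ and the DFA vectors have norm at most 3. For GLN we also require $\|u_\mu\|\le3$ for all $\mu$. Gaussian concentration gives $\mathbb P(\mathcal E_N)\ge1-Ce^{-N/2}$.

## 3 Accuracy of the Dynamical Mean Field Theory

At infinite width, layer $\ell$ becomes a separable space $\mathcal H_\ell=L^2(\Omega_\ell)$ with $\langle X,Y\rangle=\mathbb E XY$. A *Gaussian model* places on these spaces one copy of each frozen single-neuron variable ($u_\mu$, $w_0$, and so on), together with linear isometries

$$U^\ell:\mathcal H_\ell\to\mathcal H_{\ell+1},\qquad V^\ell,\tilde V^\ell:\mathcal H_{\ell+1}\to\mathcal H_\ell .$$

Their ranges consist of centered Gaussian variables. Within a layer, these ranges and the frozen variables are mutually independent. Such a model is obtained by sending orthonormal bases to disjoint families of independent Gaussians.

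The *DMFT* is the system (1)–(2) in a Gaussian model, with

$$J^\ell=U^\ell+V^{\ell*},\qquad \tilde J^{\ell\top}=\tilde V^\ell,\tag{4}$$

and with $\Theta$ continuously differentiable in Hilbert–Schmidt norm.

This is the system of BP written without functional derivatives. The variables $U\phi,Vg,V\tilde g,\tilde V\tilde g$ are their Gaussian sources $u,r,v,\tilde\zeta$. By Gaussian integration by parts, $V^*\phi$ gives their response terms $A,C$, while $U^*g$ and $U^*\tilde g$ give $B,D$. Integrating (2) gives their memory terms.

A solution is *regular* on an interval if, for some $S$, every gated variable satisfies $\mathbb E\exp(b^2/S^2)\le2$ there. For bounded features this is automatic when the responses $B,D$ have bounded total mass. Conversely, every regular solution has such responses (Appendix D.1).

Constants $C,c$ may depend on $L,\gamma_0,T,S$, the exponents $p,\varepsilon$, and the bounds in the assumptions. Except in Theorem 3, they do not depend on $N$, $P$, $D$ or the data.

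### 3.1 The Width Needed Does Not Grow with the Dataset

**Theorem 1.** *Take any of the five rules, and suppose that the DMFT has a regular solution on $[0,T]$. Then every solution has the same law. Let $q$ be any of $f_\mu(t)$, $\Phi^\ell_{\mu\nu}(t,s)$, $G^\ell_{\mu\nu}(t,s)$, $\tilde G^\ell_{\mu\nu}(t,s)$, $K_{\mu\nu}(t,s)$ with $t,s\le T$, and let $q_N$ be its value at width $N$. For all $p<\infty$ and $\varepsilon>0$,*

$$
\big\|\mathbb 1_{\mathcal E_N}(q_N-q)\big\|_{L^p}\le CN^{-1/2},\qquad \big|\mathbb E\,\mathbb 1_{\mathcal E_N}(q_N-q)\big|\le CN^{-1+\varepsilon}.\tag{5}
$$

*The first bound also holds for $\sup_{t\le T}|f_{N,\mu}(t)-f_\mu(t)|$.*

The rate $N^{-1/2}$ is optimal. Given the hidden layers, $f_{N,\mu}(0)$ is a centered Gaussian of variance $\Phi^L_{N,\mu\mu}/(\gamma_0^2N)$, whereas $f_\mu(0)=0$.

### 3.2 Existence of the Limit

**Theorem 2.** *For every $L$ and $\gamma_0>0$, the DMFT has a regular solution on $[0,T]$ in each of the following cases:*

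- *(a) FA, DFA, Hebb and GLN, for every $T$;*
- *(b) $\rho$-FA, for every $T$ and all $|\rho|\le\rho_0(T)$;*
- *(c) GD and $\rho$-FA with any $\rho\in[-1,1]$, for $T\le T_0$.*

*The constants $S$, $\rho_0(T)>0$ and $T_0>0$ do not depend on $P$, $D$ or the data.*

### 3.3 Stable Training Gives Bounds Uniform in Time

Fix a dataset, and take $l_\mu(f)=\frac12(y_\mu-f)^2$ and $\omega_\mu=1/P$. Write $K(t)=K(t,t)$. Call a solution on $[0,\infty)$ *stable* if the propagator of $\dot\Delta=-K(t)\Delta/P$ satisfies $\|\mathcal S(t,s)\|\le Ce^{-2\kappa(t-s)}$ for some $\kappa>0$ and all $t\ge s$. This holds if $K(t)+K(t)^\top$ is uniformly positive definite at large times.

**Theorem 3.** *(a) Suppose that the DMFT solution is stable. For GD and for $\rho\neq0$, suppose also that it is regular on $[0,\infty)$. Then there are events $\mathcal E'_N$, of probability at least $1-C_pN^{-p}$ for every $p$, such that Theorem 1 holds with $T=\infty$ and $\mathcal E_N'$ in place of $\mathcal E_N$.*

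*(b) For each of the five rules, if $K(0)$ is positive definite, there is $\gamma_*>0$ such that for $0<\gamma_0\le\gamma_*$ the DMFT has a stable solution that is regular on $[0,\infty)$.*

## 4 Discussion

The proofs clip the gated variables at a level $M$, which makes the dynamics stable with constant $e^{CM}$. Raising the level from $M$ to $M+1$ affects only a fraction of about $e^{-cM^2}$ of the neurons. The sensitivity of an observable is spread evenly over neurons, so the extra fluctuations are summable in $M$. This is why no logarithmic factor remains.

Some questions are not settled here. We do not prove existence on every horizon for GD or strongly correlated FA at arbitrary $\gamma_0$. ReLU activations are not covered. Our constants grow quickly with depth and, outside Theorem 3, with the horizon.

## References

- Altrock & Dereich (2026). Maximal-update limits of neural networks: operator representations, sample path regularity and uniform coupling bounds. arXiv:2612.28452.
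- Bao, Han & Xu (2023). A leave-one-out approach to approximate message passing. arXiv:2312.05911.
- Bordelon & Pehlevan (2022). Self-consistent dynamical field theory of kernel evolution in wide neural networks. arXiv:2205.09653.
- Bordelon & Pehlevan (2023a). The influence of learning rule on representation dynamics in wide neural networks. ICLR; arXiv:2210.02157.
- Bordelon & Pehlevan (2023b). Dynamics of finite width kernel and prediction fluctuations in mean field neural networks. arXiv:2304.03408.
- Celentano, Cheng & Montanari (2021). The high-dimensional asymptotics of first order methods with random data. arXiv:2112.07572.
- Chaintron, Chizat & Maass (2026). Infinite ResNets are Gaussian Mean ODEs. arXiv:2610.41514.
- Chizat, Colombo, Fernández-Real & Figalli (2024). Infinite-width limit of deep linear neural networks. *Comm. Pure Appl. Math.*
- Glasgow & Bruna (2026). Uniform-in-time weak propagation-of-chaos in shallow neural networks. arXiv:2605.22010.
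- Guerra & Toninelli (2002). The thermodynamic limit in mean field spin glass models. *Comm. Math. Phys.*
- Han (2024). Entrywise dynamics and universality of general first order methods. arXiv:2406.19061.
- Lillicrap, Cownden, Tweed & Akerman (2016). Random synaptic feedback weights support error backpropagation for deep learning. *Nature Communications*.
- Mei, Misiakiewicz & Montanari (2019). Mean-field theory of two-layers neural networks: dimension-free bounds and kernel limit. arXiv:1902.06015.
- Nøkland (2016). Direct feedback alignment provides learning in deep neural networks. arXiv:1609.01596.
- Nualart (2006). *The Malliavin Calculus and Related Topics*, 2nd ed. Springer.
- Pisier (1986). Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206.
- Wen, Bietti, Ghosh, Misiakiewicz & Wu (2026). On fast hyperparameter transfer across width and training horizon. arXiv:2612.01449.
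- Yang (2020). Tensor Programs III: neural matrix laws. arXiv:2009.10685.
- Yang & Hu (2021). Feature learning in infinite-width neural networks. arXiv:2011.14522.
- Yudovich (1963). Non-stationary flow of an ideal incompressible liquid. *USSR Comput. Math. Math. Phys.*

# Appendix

## A Writing Training as a Circuit

### A.1 A Priori Bounds

**Lemma 4.** *On $\mathcal E_N$, or in a Gaussian model, every solution of (1)–(2) on $[0,T]$ has $\Theta$, $w$, $\phi^\ell_\mu$, $g^\ell_\mu$, $\tilde g^\ell_\mu$ and $\Delta_\mu$ bounded in norm by a constant. For the square loss, if $|\Delta_\mu(t)|\le C_0e^{-\kappa t}$, the constant does not depend on $T$.*

*Proof.* Outside GLN, $\phi$ is bounded and $|\Delta_\mu|\le C(1+\|w\|)$, so Grönwall's lemma bounds $w$ and $\Delta$. For $\rho$-FA, DFA and Hebb, $\tilde g$ is then bounded, hence so are $\Theta$ and $g$. For GD, descend through the layers: a bound on $g^{\ell+1}$ bounds $\Theta^\ell$ and then $g^\ell$. Once $\Delta$ is bounded, these steps depend on $T$ only through $\int\max_\mu|\Delta_\mu|\,dt$.

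A GLN follows a gradient flow with $\dot{\mathcal L}=-\gamma_0^{-2}\|\dot\Theta\|^2$. Hence $\int_t^{t+1}\|\dot\Theta\|\le\gamma_0\sqrt{\mathcal L(t)}$, which gives both claims. ∎

### A.2 Circuits and Their Gain

Let $\Pi v=\vartheta(\|v\|^2)v$, where $\vartheta$ is smooth with values in $[0,1]$, equals 1 on $[0,B^2]$, and vanishes beyond $4B^2$. We take $B$ strictly above the bound of Lemma 4.

A *circuit* is a finite list of nodes $a$. Each holds a vector $v_a\in\mathbb R^N$, computed from earlier nodes, its parents, by a map $\Psi_a$ of one of six types:

- **input:** $\Gamma\xi_a$, with $\Gamma$ a standard Gaussian matrix and $\xi_a$ deterministic, $|\xi_a|\le1$;
- **sum:** a deterministic linear combination;
- **local:** $\psi_a(v_b,v_c)$ applied entrywise, including constants;
- **matrix:** $J_av_{\pi a}$, where $\pi a$ is the parent and $J_a$ is one of the $J^\ell,\tilde J^\ell$ or a transpose;
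- **ball:** $\Pi v_b$;
- **product:** $\langle v_b,v_c\rangle v_d$.

Scalars are stored as constant vectors. An *observable* is the mean $F=\langle v_o,\mathbf 1\rangle$ of a node $o$. We require $|F|$, and the norms of all parents of matrix and product nodes, to be surely bounded by a constant, also along the interpolation of Appendix B.

Give each edge $b\to a$ a weight $\alpha_{ab}$ that bounds the Lipschitz constant of $\Psi_a$ in $v_b$, when all matrices have norm at most 6. For sums, take the absolute coefficient. Let $r_{ab}$ be the sum over paths from $b$ to $a$ of the products of these weights, with $r_{aa}=1$.

A circuit has *gain* $\Lambda$ if $k_a:=\sum_br_{ab}\le\Lambda$ for all $a$, and if $\Lambda$ bounds each $|\psi_a(0)|$ and the derivatives of $\psi_a$ of orders one to three. We write $X\lesssim Y$ for $X\le C\Lambda^CY$. These constants never depend on the number of nodes.

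### A.3 The Training Circuit

Let $c_M$ be smooth, odd, nondecreasing and 1-Lipschitz, equal to the identity on $[-M,M]$, with $|c_M|\le M+1$ and three derivatives bounded uniformly in $M$. Let $c_\infty$ be the identity.

The *level-$M$ dynamics* replace each $\dot\phi(\cdot)b$ by the *clipped* product $\dot\phi(\cdot)c_M(b)$. They also apply $\Pi$ to each hidden $\phi^\ell_\mu,g^\ell_\mu,\tilde g^\ell_\mu$ as soon as it is computed, and use $\Pi w$ in $f$. Their Euler scheme at times $t_n=n\delta$ becomes a circuit once $\Theta$ is expanded into memory sums. For example,

$$
h^{\ell+1}_\mu(t_n)=J^\ell\phi^\ell_\mu(t_n)+\gamma_0\delta\sum_{j<n}\sum_\nu\omega_\nu\Delta_\nu(t_j)\,\langle\phi^\ell_\mu(t_n),\phi^\ell_\nu(t_j)\rangle\,\tilde g^{\ell+1}_\nu(t_j).
$$

The balls ensure the required boundedness, and every $q$ in Theorem 1 is an observable.

We also use an *open-loop* version, in which the $\Delta_\nu(t_j)$ are prescribed bounded numbers. Put $\tau_j=\gamma_0\delta\max_\nu|\Delta_\nu(t_j)|$ in the open loop, $\tau_j=\gamma_0\delta$ otherwise, and $\tau=\sum_j\tau_j$.

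Only the edge into the argument of $\dot\phi$ in a clipped node needs a weight $CM$. It runs from the forward pass to the backward pass or, for GLN, out of an input. So a path uses at most one such edge per step. Let $k_n$ be the largest $k_a$ in step $n$, omitting the nodes that form individual memory summands. From $k_a=1+\sum_b\alpha_{ab}k_b$ and $\sum_\nu\omega_\nu=1$,

$$
k_n\le CM\Big(1+\sum_{j<n}\tau_jk_j\Big),\qquad\text{so the gain is}\quad\Lambda_M\le Ce^{CM}.\tag{6}
$$

This is uniform in $\delta,P,D$. In the open loop, $C$ depends only on $L,\phi,B$ and bounds for $|\Delta|$ and $\tau$.

### A.4 Results Used

**Master theorem** (Yang, 2020; Yang & Hu, 2021, Theorem 7.4). Execute a fixed circuit on scalar random variables $\bar v_a$, with inner products replaced by expectations. Replace a matrix node $c$ with parent $a$ by

$$
\bar v_c=\hat v_c+\sum_{b<c:\,J_b=J_c^\top}\beta_{ab}\,\bar v_{\pi b},\qquad \beta_{ab}=\mathbb E\,\frac{\partial\bar v_a}{\partial\hat v_b}.\tag{7}
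$$

The $\hat v$ belonging to the same oriented matrix are centered and jointly Gaussian, with covariances $\mathbb E\bar v_{\pi b}\bar v_{\pi c}$. Different families and the inputs are independent, and expectations are held fixed when differentiating. Then, as $N\to\infty$, empirical averages of pseudo-Lipschitz functions of the nodes converge almost surely to the corresponding expectations.

By Gaussian integration by parts, the sum in (7) is the adjoint term in (4). So the $\bar v_a$ in each layer have the law obtained by running the circuit in any Gaussian model. Write $\bar F=\mathbb E\bar v_o$.

**Gaussian inequalities.** Let $\xi$ be a standard Gaussian vector, $Y$ a scalar function and $Z$ a vector field, both Sobolev. For $p\ge2$,

$$
\|Y-\mathbb EY\|_{L^p}\le C_p\||\nabla Y|\|_{L^p},\qquad \|\xi\cdot Z\|_{L^p}\le C_p\big\||Z|+\|\nabla Z\|_*\big\|_{L^p}.\tag{8}
$$

The first is the Poincaré inequality (Pisier, 1986). For the second, Meyer's inequality (Nualart, 2006, §1.5) bounds $\|\xi\cdot Z-\operatorname{div}Z\|_{L^p}$ by $C_p\||Z|+\|\nabla Z\|_F\|_{L^p}$, and the nuclear norm $\|\cdot\|_*$ dominates both the trace and the Frobenius norm.

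## B Finite Size Effects in a Circuit

**Proposition 5.** *Every observable satisfies $\|F-\mathbb EF\|_{L^p}\lesssim N^{-1/2}$ and $|\mathbb EF-\bar F|\lesssim N^{-1+\varepsilon}$.*

### B.1 Interpolation and Derivatives

For even $N$, let $\mathsf s\in\{\pm1\}^N$ mark two equal halves, and let $\mathsf S=\operatorname{diag}\mathsf s$. For $\sigma\in[0,1]$, take each matrix to be

$$J_{ij}=\sqrt{(1+\sigma\mathsf s_i\mathsf s_j)/N}\;\Xi_{ij},$$

with $\Xi$ standard Gaussian. In ball and product nodes, replace each $\langle v,v'\rangle$ by the vector $\langle v,v'\rangle\mathbf 1+\sigma\langle v,\mathsf sv'\rangle\mathsf s$.

At $\sigma=0$ this is the width-$N$ circuit. At $\sigma=1$ it is two independent circuits of width $N/2$. Its law is invariant under permutations that preserve or exchange the halves, so all coordinates have the same law. Sections B.1 and B.2 apply to all $\sigma$, and also to odd $N$ with $\sigma=0$.

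Let $\chi$ be a Lipschitz cutoff of the operator norms, equal to 1 if all $\|\Xi\|_{op}\le3\sqrt N$ and to 0 if one exceeds $4\sqrt N$. On its support $\|J\|_{op}\le6$. Finite-width expectations and $L^p$ norms in Appendices B–D include the factor $\chi$. We have $\mathbb P(\chi\ne1)\le Ce^{-N/2}$, and on the support of $\chi$ every quantity below has moments $\lesssim N^C$, summably over the indices displayed. Terms involving $\nabla\chi$, or a change in the power of $\chi$, are therefore $\lesssim e^{-cN}$ and are not displayed.

For vectors, $\|y\|_p^p=N^{-1}\sum|y_i|^p$. For matrices, $\operatorname{tr}=N^{-1}\operatorname{Tr}$ and $\|Z\|_2=N^{-1/2}\|Z\|_F$. Define

$$\mathsf T_{cd}=\frac{\partial\Psi_c}{\partial v_d},\qquad R=(I-\mathsf T)^{-1},\qquad\lambda_b=R_{ob}^\top\mathbf 1 .$$

The block $R_{ab}$ is the response of $v_a$ to a source added at $b$. We have $\|R_{ab}\|_{op}\le r_{ab}$ and $\|\lambda_b\|\le r_{ob}$. Let $Q_{cdd'}[y]$ be the $(d,d')$ block of the Hessian of $y\cdot\Psi_c$.

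For local nodes, $\mathsf T$ and $Q$ are diagonal. Ball and product nodes have Fréchet derivatives of orders up to three bounded by $C$ in the norm $\|\cdot\|$. For balls this holds because, on each half, the argument of $\vartheta$ is a quadratic form lying between the squared norm of that half of $v$ and $2\|v\|^2$. Hence

$$\|Q[y]\|_2\lesssim\|y\|,\qquad\|Q[y]\|_{op}\lesssim\|y\|_\infty.\tag{9}$$

For the same reasons, as functions of the parents, $\mathsf T$ is Lipschitz into $\|\cdot\|_2$ with constant $\lesssim1$. The maps $\mathsf T^\top y$ and $Q[y]$ are Lipschitz into $\|\cdot\|$ and $\|\cdot\|_2$ with constant $\lesssim\|y\|_\infty$.

Let $\partial$ differentiate in any direction of the Gaussian variables $(\Gamma,\Xi)$ of Euclidean length $\sqrt N$. Then

$$\partial v_a=\sum_{b\text{ input}}R_{ab}\,\partial v_b+\sum_{b\text{ matrix}}R_{ab}(\partial J_b)v_{\pi b},\tag{10}$$

where $\|\partial v_b\|\le1$ for inputs and $\|\partial J_b\|_{op}\le\sqrt2$. Also $\partial R=R(\partial\mathsf T)R$. Write $\sum^*$ for a sum over nodes $c$ that are not sums and over their at most three parents $d,d'$. We obtain

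$$
\|\partial v_a\|\lesssim1,\qquad\|\partial R_{ab}\|_2\lesssim\sum\nolimits^*r_{ac}r_{db},\qquad\|\partial\lambda_b\|\lesssim\sum\nolimits^*\|\lambda_c\|_\infty r_{db}.\tag{11}
$$

The first bound and (8) prove the fluctuation claim of Proposition 5.

We also have $\|v_a\|\lesssim1+\sum_{b\text{ input}}r_{ab}\|v_b\|$, so symmetry gives $\mathbb Ev_{a,i}^2\lesssim1$. Since $|\nabla v_{a,i}|\lesssim1$, (8) yields

$$\|v_{a,i}\|_{L^p}\lesssim1.\tag{12}$$

### B.2 Sensitivities Are Delocalized

**Lemma 6.** *For all $p<\infty$, $\sum_b\|\lambda_{b,i}\|_{L^p}\lesssim1$. Consequently $\sum_b\|\,\|\lambda_b\|_4\|_{L^p}\lesssim1$ and $\sum_b\|\,\|\lambda_b\|_\infty\|_{L^p}\lesssim N^\varepsilon$.*

*Proof.* The sensitivities solve $\lambda_d=\mathbb 1_{d=o}\mathbf 1+\sum_c\mathsf T_{cd}^\top\lambda_c$. Let $\lambda^\circ$ solve the same recursion with coordinate $i$ reset to zero at every node. The $v_a$ are left unchanged, and $\|\lambda^\circ_c\|\le r_{oc}$. Let

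$$\eta_d=\mathbb 1_{d=o}+\sum_c(\mathsf T_{cd}^\top\lambda^\circ_c)_i$$

be the value discarded at $d$. Subtracting the two recursions gives $\lambda_b-\lambda_b^\circ=\sum_d\eta_dR_{db}^\top e_i$. Hence $|\lambda_{b,i}|\le\sum_dr_{db}|\eta_d|$, and it suffices to prove $\sum_d\|\eta_d\|_{L^p}\lesssim1$.

Sum and local nodes $c$ contribute nothing to $\eta_d$, because their blocks are diagonal. For a ball or product node, the diagonal part again contributes nothing. The remaining part contributes at most $Cr_{oc}\sum_{d'}|v_{d',i}|$, summed over the parents of $c$, which (12) controls.

A matrix node $b$ contributes $(J_b^\top\lambda^\circ_b)_i=\xi\cdot Z_b$. Here $\xi$ is row or column $i$ of one matrix $\Xi$, and $Z_b$ is $\lambda^\circ_b/\sqrt N$ times a bounded deterministic diagonal matrix. Thus $|Z_b|\le Cr_{ob}$.

When (10) is applied to the entries of $\xi$, each matrix node $b'$ injects either $N^{-1/2}e_iv_{\pi b'}^\top$ or $N^{-1/2}v_{\pi b',i}I$, up to a bounded diagonal factor. Therefore

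$$\|\nabla_\xi v_a\|_F\le C\sum_{b'\text{ matrix}}r_{ab'}(1+|v_{\pi b',i}|),$$

which is $\lesssim1$ in $L^p$.

The recursion for $\lambda^\circ$ never uses row or column $i$ of a matrix. So $\lambda^\circ$ depends on $\xi$ only through the $v_a$. Its Jacobian $\nabla_\xi\lambda_b^\circ$ is a sum of terms $Q_{cdd'}[\lambda_c^\circ]\nabla_\xi v_{d'}$, each multiplied on the left by a matrix of norm at most $r_{db}$. Using $\|XY\|_*\le\|X\|_F\|Y\|_F$ and (9),

$$\|\nabla_\xi\lambda^\circ_b\|_*\lesssim\sqrt N\sum\nolimits^*r_{oc}\,r_{db}\,\|\nabla_\xi v_{d'}\|_F .$$

The second inequality in (8) now gives $\sum_b\|\xi\cdot Z_b\|_{L^p}\lesssim1$.

The two consequences follow from symmetry and $\|y\|_\infty\le N^{1/p}\|y\|_p$, with $p$ large. ∎

### B.3 Doubling the Width

Gaussian integration by parts gives

$$
\frac{d}{d\sigma}\mathbb EF=\sum_{c\text{ ball, product}}\mathbb E\langle\lambda_c,\partial_\sigma\Psi_c\rangle+\frac1{2N}\sum_J\sum_{i,j}\mathsf s_i\mathsf s_j\,\mathbb E\frac{\partial^2F}{\partial J_{ij}^2}.\tag{13}
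$$

The omitted cutoff term carries the integrable factor $(1-\sigma)^{-1/2}$. Call a scalar $Y$ *odd* if it changes sign when the halves are exchanged. An odd scalar has mean zero, so (8) gives

$$\|Y\|_{L^2}\le CN^{-1/2}\,\|\sup\nolimits_\partial|\partial Y|\,\|_{L^2}.\tag{14}$$

Each term of the first sum in (13) has the form $\langle v,\mathsf sv'\rangle\langle\lambda_c,\mathsf sv''\rangle$, where $v,v'$ are parents of $c$, $\|v''\|\le C$ and $\|\partial v''\|\lesssim1$. Both factors are odd. By (11), (14) and Lemma 6, this sum is $\lesssim N^{-1+\varepsilon}$.

For the second sum, the Hessian of $NF$ in the sources is

$$H_{bb'}=\sum\nolimits^*R_{db}^\top\,Q_{cdd'}[\lambda_c]\,R_{d'b'} .$$

In $\partial\operatorname{tr}(\mathsf SH_{bb'})$, a derivative on a factor $R$ is bounded using $\|\partial R\|_2\|Q\|_2\|R\|_{op}$. A derivative on $Q$ is bounded using $\|\partial(Q[\lambda_c])\|_2\lesssim\|\partial\lambda_c\|+\|\lambda_c\|_\infty$. Thus (9), (11) and Lemma 6 give

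$$\sum_{b,b'}\Big\|\,\|H_{bb'}\|_{op}+\sup\nolimits_\partial|\partial\operatorname{tr}(\mathsf SH_{bb'})|\,\Big\|_{L^2}\lesssim N^\varepsilon.\tag{15}$$

Changing $J_{ij}$ by $\eta$ amounts to adding the source $\eta E_bv_{\pi b}$ at each node $b$ that uses $J$ or $J^\top$, where $E_b$ is $e_ie_j^\top$ or its transpose. Differentiating twice,

$$
N\frac{\partial^2F}{\partial J_{ij}^2}=\sum_{b,b'}\Big[v_{\pi b}^\top E_b^\top H_{bb'}E_{b'}v_{\pi b'}+2\lambda_b^\top E_bR_{\pi b,b'}E_{b'}v_{\pi b'}\Big].
$$

Each term has the form $y^\top EZE'y'$, where $(y,Z)$ is $(v_{\pi b},H_{bb'})$ or $(\lambda_b,R_{\pi b,b'})$, and $y'=v_{\pi b'}$. Applying $N^{-2}\sum_{ij}\mathsf s_i\mathsf s_j$ turns it into

$$
N^{-1}\langle\mathsf sy',Z\mathsf sy\rangle\quad\text{if }E'=E,\qquad\qquad\operatorname{tr}(\mathsf SZ)\,\langle y,\mathsf sy'\rangle\quad\text{if }E'=E^\top .
$$

Terms of the first kind total $\lesssim N^{-1+\varepsilon}$, by the operator norm bounds. Terms of the second kind are products of two odd scalars. They also total $\lesssim N^{-1+\varepsilon}$, by (14) with (15) when $Z=H_{bb'}$, and by (14) with (11) and Lemma 6 when $Z=R_{\pi b,b'}$.

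Integrating (13) gives $|\mathbb EF_{2N}-\mathbb EF_N|\lesssim N^{-1+\varepsilon}$. By the master theorem and bounded convergence, $\mathbb EF_{2^kN}\to\bar F$. Summing over $k$ completes the proof of Proposition 5. ∎

## C Removing the Clipping

### C.1 Comparing Levels

For $M\le M'\le\infty$,

$$
|\dot\phi(h')c_{M'}(b')-\dot\phi(h)c_M(b)|\le CM|h'-h|+C|b'-b|+C\min\{(|b|-M)_+,(|b'|-M)_+\}.
$$

For a clipped node $c$ with gated variable $b_c$, define its *defect* $\mathsf d_c=\|(|b_c|-M+1)_+\|$. Set $\mathsf d_c=0$ at other nodes. Primes denote level $M'$. Induction along the circuit gives

$$\|v'_a-v_a\|\le C\sum_cr_{ac}\mathsf d_c.\tag{16}$$

Here $r$ belongs to level $M$, and the defects may be evaluated in either circuit. Unless stated otherwise, we evaluate them at level $M$. The same bound holds in a Gaussian model.

Let $\pi_M=\max_c\mathbb P(|\bar b_c|\ge M-2)$ at level $M$. Apply Proposition 5 to a smooth function of $b_c$ lying between the indicators of $|b|\ge M-1$ and $|b|\ge M-2$. This gives $\mathbb P(|b_{c,i}|\ge M-1)\lesssim\pi_M+N^{-1+\varepsilon}$. Hölder's inequality and (12) then give $\mathbb E\mathsf d_c^2\lesssim(\pi_M+N^{-1+\varepsilon})^{1-\varepsilon}$. Since $|\nabla\mathsf d_c|\lesssim N^{-1/2}$, for $\varepsilon\le1/4$ we have

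$$\|\mathsf d_c\|_{L^p}\lesssim\iota_M:=\pi_M^{1/4}+N^{-1/2+\varepsilon}.\tag{17}$$

Now take $M'=M+1$. At a common argument, the derivatives of the two clipped products differ by at most $C(|b|-M+1)_+$. Together with (16), this gives

$$\big\|\,\|v_a'-v_a\|+\|\mathsf T'_{cd}-\mathsf T_{cd}\|_2\big\|_{L^p}\lesssim\iota_M.\tag{18}$$

### C.2 Summing over Levels

**Proposition 7.** *Consider circuits that differ only in the clipping level, with gains $\Lambda_M\le Ce^{CM}$. Let $N\ge2$ and $M_N=\lceil(\log N)^{2/3}\rceil$, and suppose that $\pi_M\le Ce^{-cM^2}$ for $M\le M_N$. Then*

$$\|F^\infty-\bar F^{M_N}\|_{L^p}\le CN^{-1/2},\qquad|\mathbb E(F^\infty-\bar F^{M_N})|\le CN^{-1+\varepsilon}.$$

*Proof.* Note that $e^{CM_N}$ grows more slowly than any power of $N$, while $e^{-cM_N^2}$ decays faster than any power.

*Consecutive levels.* Let $M'=M+1$. Subtracting the sensitivity recursions gives $\lambda'-\lambda=R'^\top(\mathsf T'-\mathsf T)^\top\lambda$. At a local node, $\mathsf T'_{cd}-\mathsf T_{cd}$ is diagonal with entries $\lesssim1$, so Hölder's inequality gives

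$$\|(\mathsf T'_{cd}-\mathsf T_{cd})^\top\lambda_c\|\lesssim\|\mathsf T'_{cd}-\mathsf T_{cd}\|_2^{1/2}\,\|\lambda_c\|_4 .$$

At a ball or product node, the same quantity is at most $C\|\lambda_c\|\sum_{d'}\|v'_{d'}-v_{d'}\|$. At other nodes it vanishes. Lemma 6 and (18) therefore give $\sum_b\|\,\|\lambda'_b-\lambda_b\|\,\|_{L^p}\lesssim\iota_M^{1/2}$. By (10),

$$\sqrt N\,|\nabla(F^{M+1}-F^M)|\le C\sum_b\|\lambda'_b-\lambda_b\|+C\sum_{b\text{ matrix}}r_{ob}\|v'_{\pi b}-v_{\pi b}\| .$$

Apply (8) to each difference and Proposition 5 to $F^1$. This yields

$$
\|F^{M_N}-\mathbb EF^{M_N}\|_{L^p}\le\frac C{\sqrt N}\Big(1+\sum_{M<M_N}e^{CM}\big(e^{-cM^2}+N^{-1/8}\big)\Big)\le\frac C{\sqrt N}.
$$

*The last level.* Let $M=M_N$ and $M'=\infty$. Put $\mathrm{rem}_c=v'_c-v_c-\sum_d\mathsf T_{cd}(v'_d-v_d)$. Then, exactly,

$$F^\infty-F^M=\sum_c\langle\lambda_c,\mathrm{rem}_c\rangle .$$

The remainder vanishes at input, sum and matrix nodes. At the others, use Taylor's formula for the level-$M$ map together with

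$$|b'-c_M(b')|\le(|b'|-M+1)_+^2\le2(|b|-M+1)_+^2+2|b'-b|^2 .$$

This gives $\|\mathrm{rem}_c\|_1\lesssim\mathsf d_c^2+\sum_d\|v'_d-v_d\|^2$, the sum running over the parents of $c$. By (16), (17) and Lemma 6,

$$\|F^\infty-F^{M_N}\|_{L^p}\lesssim N^\varepsilon\iota_{M_N}^2\lesssim N^{-1+3\varepsilon}.$$

Finally, Proposition 5 bounds $\mathbb EF^{M_N}-\bar F^{M_N}$. Absorb the powers of $\Lambda_{M_N}$ into $N^\varepsilon$ and rename $\varepsilon$. ∎

### C.3 Proof of Theorem 1

Sample the regular solution at the times $t_n$. Its fields are continuous in $L^2$, and by Lemma 4 the balls leave them unchanged. So they satisfy the level-$\infty$ circuit, up to Riemann sum errors that vanish uniformly as $\delta\to0$. Add these errors to (16), and evaluate the defects on the regular solution. This gives

$$\limsup_{\delta\to0}\ \max_a\|\bar v^M_a-v_a^{\rm DMFT}\|\le Ce^{CM}e^{-cM^2}\le Ce^{-c'M^2}.\tag{19}$$

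By regularity and Chebyshev's inequality, both $\pi_M$ and the level-$M$ defects are then at most $Ce^{-cM^2}$ for small $\delta$.

Fix $N$, and take $\delta$ small enough that this holds for all $M\le M_N$. Proposition 7 and (19) give (5) for the level-$\infty$ Euler scheme, with constants independent of $\delta$. On $\mathcal E_N$ we have $\chi=1$, and by Lemma 4 the scheme converges to the true network as $\delta\to0$. Bounded convergence proves (5).

In particular, the integrated form of (3) passes to the limit. Subtracting its finite-width and limiting versions gives, on $\mathcal E_N$,

$$\sup_{t\le T}|f_{N,\mu}-f_\mu|\le|f_{N,\mu}(0)|+C\int_0^T\sum_\nu\omega_\nu\big(|K_{N,\mu\nu}-K_{\mu\nu}|+|f_{N,\nu}-f_\nu|\big)\,dt .$$

Minkowski's inequality gives the claimed bound on the supremum.

For uniqueness, take any solution in any Gaussian model. The level-$M$ circuit has the same law in every model, so its defects are still at most $Ce^{-cM^2}$. Using these defects in (16) proves (19) for the new solution too. The two solutions therefore have the same law. ∎

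## D Existence of Regular Solutions

### D.1 Response Functions

**Lemma 8.** *For a node $a$ of a training circuit, $\sum_b|\beta^M_{ab}-\beta^{M+1}_{ab}|\le Ce^{CM}\pi_M^{1/4}$, where $\pi_M$ need only involve the clipped nodes used to compute $a$. Also $|\beta_{ab}|\le r_{ab}$.*

*Proof.* We first show that $\beta_{ab}=\lim_N\mathbb E\operatorname{tr}R_{ab}$. Add $\eta\xi$ to the output of $b$, with $\xi$ a fresh Gaussian input. Integration by parts and the Lipschitz bounds of B.1 give, uniformly in $N$,

$$\mathbb E\langle\xi,v^\eta_a\rangle=\eta\,\mathbb E\operatorname{tr}R^\eta_{ab}=\eta\,\mathbb E\operatorname{tr}R_{ab}+O(\eta^2).$$

By the master theorem and (12), the left side tends to $\mathbb E\xi\bar v_a^\eta$. This equals $\eta\beta^\eta_{ab}$, because $\xi$ enters only through $\hat v_b+\eta\xi$. By induction along the circuit, all covariances and coefficients in (7) are continuous in $\eta$, being Gaussian integrals of continuous functions of polynomial growth. Dividing by $\eta$ and letting $\eta\to0$ proves the identity, and hence $|\beta_{ab}|\le r_{ab}$.

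Now restrict the circuit to $a$ and its ancestors. Use $R'-R=R'(\mathsf T'-\mathsf T)R$ and (18), and let $N\to\infty$. ∎

For a regular solution, summing Lemma 8 over levels bounds $\sum_b|\beta^M_{ab}|$ uniformly in $M$, for small enough $\delta$. Viewed as measures on samples and times, these coefficients have weak limit points. By (7) and (19), the adjoint terms in (4) are integrals of the fields against these finite measures. They are the response functions of BP.

### D.2 Tails of the Gated Variables

**Lemma 9.** *In the open-loop circuit at infinite width, the gated variables have sub-Gaussian norm at most $C$ for all $M\ge M_0$ in each of these cases: the rule is FA, DFA, Hebb or GLN; the rule is $\rho$-FA with $|\rho|\le\rho_0$; or $\tau\le\tau_0$. The constants depend only on $L,\phi,B$ and bounds for $|\Delta|$ and $\tau$.*

*Proof.* At infinite width, a ball multiplies its argument by a deterministic number in $[0,1]$.

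*GLN.* Edges of weight $CM$ leave only inputs, so no path from a matrix node uses one. Neither pass feeds the other within a step. Apply the recursion behind (6) to paths starting at the matrix nodes $b$ of step $j$. It gives $\sum_br_{ab}\le C\tau_j$ for each feature or gradient node $a$ of a later step. Let $s_n$ be the largest sub-Gaussian norm of $h$ or $z$ at step $n$. Since $|\phi^\ell|\le C|h^\ell|$ and $|g^\ell|\le C|z^\ell|$, (7) and Lemma 8 give $s_n\le C+C\sum_{j<n}\tau_js_j$. Hence $s_n\le C$.

*Pseudo-gradients of the other rules.* Let $\varrho=1$ for GD, $\varrho=|\rho|$ for $\rho$-FA, and $\varrho=0$ for DFA and Hebb. Since $\phi$ is bounded, (7) shows that each gated variable used in a pseudo-gradient is a Gaussian of bounded variance plus a term of absolute value at most

$$\theta_M=C_1\Big(1+\varrho\max_a\sum_b|\beta^M_{ab}|\Big).$$

Here $a$ runs over pseudo-gradient nodes, and $b$ over forward matrix nodes of the same layer. These gated variables are the only ones used to compute such $a$. If $\theta_M\le M/2$, they exceed $M-2$ in absolute value with probability at most $Ce^{-cM^2}$. Lemma 8 then gives

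$$\theta_{M+1}\le\theta_M+Ce^{CM-cM^2}.$$

Choose $M_0$ so large that these increments sum to at most $1/2$ over $M\ge M_0$. If $\theta_{M_0}\le M_0/2$, induction gives $\theta_M\le(M_0+1)/2$ for all $M\ge M_0$.

It remains to start the induction. If $\varrho\le1/\Lambda_{M_0}$, then $\theta_{M_0}\le2C_1$, and $M_0\ge4C_1$ suffices.

For small $\tau$, fix all constants for $\tau\le1$, and split the sum over $b$ by step. Nodes of earlier steps contribute at most $C(M_0)\tau$, because every path from them crosses a memory sum. Let $n_\ell$ be the largest contribution of the current step in layer $\ell$. Differentiate $\dot\phi(h)c_M(b)$ using (7), and recall that the gated variables are bounded in $L^2$. This gives $n_\ell\le C+Cn_{\ell+1}$ with $n_{L+1}=0$. Hence $n_\ell\le C_2$, independently of $M$. Take $M_0\ge2C_1(2+C_2)$, and then $\tau_0\le1/C(M_0)$.

*True gradients.* For GD we are done. For $\rho$-FA, DFA and Hebb, descend through the layers. The variable $z^L$ is $w_0$ plus a bounded term. The node $g^{\ell+1}$ uses only the gated variables already treated and $z^{\ell+1},\dots,z^L$. If these are uniformly sub-Gaussian, Lemma 8 bounds its total response by $\Lambda_{M_0}+\sum_MCe^{CM-cM^2}\le C$. By (7), $z^\ell$ is then a Gaussian plus a bounded term. ∎

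### D.3 Proof of Theorem 2

In a Gaussian model, the level-$M$ dynamics form an ODE for $\Theta$. Its vector field is bounded, and Lipschitz on bounded sets. So it has a global solution, to which its Euler scheme converges.

The error signals of that scheme are deterministic and bounded. The scheme is therefore also an open-loop circuit with $\tau\le CT$. Lemma 9 applies in each of the cases (a)–(c), where in (c) we choose $B$ for the horizon 1. By Fatou's lemma, its bound passes to continuous time.

By (16), the solutions at levels $M$ and $M+1$ differ by at most $Ce^{CM-cM^2}$, uniformly on $[0,T]$. They therefore converge, and by the first inequality of C.1 the limit solves the level-$\infty$ dynamics. Its gated variables are sub-Gaussian, again by Fatou's lemma.

Until the argument of some ball reaches norm $B$, this limit solves (1)–(2). Lemma 4 shows that this never happens. ∎

## E Bounds Uniform in Time

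Constants in this appendix may depend on the data, but not on the horizon.

### E.1 Proof of Theorem 3(a)

*Uniform regularity.* Stability and (3) give $|\Delta(t)|\le Ce^{-2\kappa t}$. For FA, DFA, Hebb and GLN, run the open-loop circuit with these error signals. Both $\tau$ and, by Lemma 4, $B$ are bounded independently of $T$. As in (19), the circuits converge to the solution on each finite interval. So Lemma 9 gives regularity on $[0,\infty)$. For the other rules it is assumed.

*A circuit whose gain is independent of the horizon.* In (2) and in the Hebb rule, replace $\Delta$ by $e^{-\kappa t}c_{B_1}(\zeta)$, where

$$
\zeta(t)=e^{\kappa t}\mathcal S(t,0)\big(y-\hat f(0)\big)-\frac1P\int_0^te^{\kappa(t-s)}\mathcal S(t,s)\,\mathsf c\big(\hat K(s)-K(s)\big)\,c_{B_1}(\zeta(s))\,ds.\tag{20}
$$

Hats denote quantities computed by this modified network, and $\mathsf c(x)=\eta\,c_1(x/\eta)$ acts entrywise. By Duhamel's formula, $e^{\kappa t}\Delta$ solves (20) as long as no cutoff is active.

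Choose $\eta$ so small that the total edge weight from earlier values of $\zeta$ through the last factor in (20) is at most $1/2$. On $\mathcal E_N$ we then have $|\zeta|\le C_0$, independently of $B_1$ and $B$. Choose $B_1>C_0$, and then choose $B$ from the second part of Lemma 4.

Discretize with left Riemann sums, placing the factors $e^{-\kappa t_j}$ in the coefficients of the memory sums. Let $k_n$ now be the running maximum of the path sums, and let $Y_n$ be the running maximum over the $\zeta$ nodes. Put $\Sigma_n=1+\delta\sum_{j<n}e^{-\kappa t_j}k_j$.

As in (6), the fields and $\hat K$ at step $n$ have path sums at most $CM\Sigma_n+Ce^{-\kappa t_n}Y_n$. The last term arises only for Hebb. Equation (20) then gives $Y_n\le\frac12Y_n+CM\Sigma_n$. Hence $k_n\le CM\Sigma_n$, and the gain is at most $Ce^{CM}$ on every horizon.

The DMFT solution also solves the modified equations, with $\hat K=K$. The argument of C.3 therefore proves (5) for the modified level-$\infty$ network, uniformly in $t,s\ge0$.

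*The modification is inactive.* Let $\mathcal E'_N$ be the part of $\mathcal E_N$ on which $\sup_t\max_{\mu,\nu}|\hat K_{\mu\nu}(t)-K_{\mu\nu}(t)|<\eta$.

On $\mathcal E_N$, both $\Theta$ and the modified error signal have velocity $O(e^{-\kappa t})$, and all gated variables have entries at most $C\sqrt N$. The first inequality of C.1 with $M=C\sqrt N$ therefore gives

$$|\hat K(t)-\hat K(s)|\le C\sqrt N\,|e^{-\kappa t}-e^{-\kappa s}| .$$

By regularity, $K$ obeys the same bound up to $Ce^{-cN}$. For large $N$ it thus suffices to have deviations below $\eta/2$ at the $N$ times where $e^{-\kappa t}=j/N$. A union bound using all moments in (5) gives $\mathbb P(\mathcal E_N')\ge1-C_pN^{-p}$.

The true and modified networks agree until a cutoff first becomes active. By the choice of $B_1$ and $B$, the first such cutoff can only be $\mathsf c$. So they agree for all time on $\mathcal E'_N$, and (5) follows. On this event, (20) also gives

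$$\sup_{t\ge0}|f_N-f|\le C|f_N(0)|+C\int_0^\infty e^{-\kappa s}|K_N(s)-K(s)|\,ds,$$

whose $L^p$ norm is at most $CN^{-1/2}$. ∎

### E.2 Proof of Theorem 3(b)

At $\Theta=0$ the kernel depends neither on $\gamma_0$ nor on $\Delta$. For Hebb, this is because $z^\ell(0)$ is centered and independent of the forward fields, so $\langle g^\ell_\mu,\phi^\ell_\nu\rangle=0$. Choose $\kappa>0$ with $K(0)/P\succeq4\kappa I$.

Replace $\Delta$ by $e^{-\kappa t}c_{|y|+1}(e^{\kappa t}\Delta)$. Choose $B$, independently of $\gamma_0$, so that the balls are inactive whenever $\|\Theta\|\le1$. On every horizon, the associated open-loop circuits have $\tau\le C\gamma_0$. For small $\gamma_0$, Lemma 9 and the construction in D.3 therefore give a solution of this modified system that is regular on $[0,\infty)$, with $\|\Theta\|\le C\gamma_0\le1$.

The fields depend continuously on $\Theta$ in $L^2$. After decreasing $\gamma_0$, we thus have $\|K(t)-K(0)\|_{op}\le2\kappa P$ for all $t$. While the new clipping is inactive, (3) holds and gives $|\Delta(t)|\le|y|e^{-2\kappa t}$. The clipping therefore never becomes active, and we have a DMFT solution. The symmetric part of $K(t)/P$ is at least $2\kappa I$, so this solution is stable. ∎
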